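# How Many Particles Bring a Smooth Min-Max Game to Rest?

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers such as LEAD treat a min-max game as a particle driven by a rotational force, and add further forces to stop it. We ask what any such scheme can achieve without convexity. Consider games on $\mathbb R^d\times\mathbb R^d$ with $L$-Lipschitz gradient, whose initial duality gap and magnetic flux (the integral of the mixed derivative over a rectangle) are at most $\Phi$. Let $N=L\Phi/\varepsilon^2$.

Once $N$ exceeds an absolute constant, finding a point where both gradients have norm at most $\varepsilon$ takes $2^{\Omega(d)}$ queries, even for randomized algorithms that see all derivatives. The same bound holds on balls and cubes for constant variational-inequality error. The previous bound, $2^{d^{\Omega(1)}}$, required inverse-polynomial accuracy.

We then let each player mix over $k$ particles. For fixed $N$ and $k\le\frac12N^{c}$, where $c>0$ is absolute, the complexity still grows exponentially in a power of $d$. For $k\ge64N$, a deterministic first-order method succeeds with a number of queries independent of $d$.

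## 1 Introduction

Gradient methods for two-player games tend to circle around equilibria. Askari Hemmat et al. (2023) describe this mechanically: the joint strategy is a particle, and the game exerts a curl force on it. Their optimizer, LEAD, adds friction and a magnetic force built from the mixed derivative $\nabla_{xy}f$. They prove convergence on a class of quadratic games, apply the method to GANs, and suggest exploring other counter-rotational and dissipative forces.

GAN objectives are neither convex nor concave. In nonconvex minimization, friction brings a particle approximately to rest in a number of steps that does not depend on the dimension. Can some choice of forces do the same for games?

Bernasconi et al. (2026) proved that min-max stationarity needs $2^{d^{\Omega(1)}}$ queries when the accuracy is inverse-polynomial in $d$. They left constant accuracy open, so their theorem does not exclude a dimension-free method. We exclude it for a single particle. We also show that it becomes possible with sufficiently many particles, and that the number needed is governed by the flux of LEAD's magnetic field.

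Our contributions are as follows.

- In Section 3, we build a *ratchet*: a bounded zero-sum interaction whose hidden degrees of freedom always push a phase in the same direction. Four ratchets make one player's gradient imitate a curl force.
- In Section 4.1, we prove a $2^{\Omega(d)}$ query lower bound for one particle at constant accuracy. It holds for smooth games on $\mathbb R^d$, and for variational-inequality error on balls and cubes. On $\mathbb R^d$, a stretched-exponential bound holds for any fixed number $k$ of particles at accuracy $1/\mathrm{poly}(k)$.
- In Section 4.2, we give a dimension-free algorithm for $L$-smooth games with finite initial duality gap and flux at most $\Phi$. It uses one minimizing particle and $\lceil64L\Phi/\varepsilon^2\rceil$ maximizing particles.

## 2 Problem Setting

**Notation.** Vector norms are Euclidean, and derivatives carry operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. For a measure $\nu$, we write $f(x,\nu)=\int f(x,y)\,d\nu(y)$, and similarly for $f(\mu,y)$.

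**Setting.** We study $\min_x\max_y f(x,y)$. The class $\mathcal F_d(L,\Delta,\Phi)$ consists of the functions $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient such that

$$\sup_y f(0,y)-\inf_x f(x,0)\le\Delta$$

and, for all $x,x',y,y'$,

$$|f(x',y')-f(x',y)-f(x,y')+f(x,y)|\le\Phi. \tag{1}$$

The first condition bounds the duality gap at the origin. The alternating sum in (1) is the flux of $\nabla_{xy}f$ through the rectangle $[x,x']\times[y,y']$. It is also half the work done by the curl force $(-\nabla_xf,\nabla_yf)$ around that rectangle.

**Ensembles.** A *$k$-particle ensemble* is a pair $(\mu,\nu)$ of probability measures, each given by a weighted list of at most $k$ points. It is *$\varepsilon$-stationary* if

$$\mathbb E_{x\sim\mu}\|\nabla_xf(x,\nu)\|\le\varepsilon,\qquad \mathbb E_{y\sim\nu}\|\nabla_yf(\mu,y)\|\le\varepsilon. \tag{2}$$

For $k=1$, this is ordinary approximate stationarity. Friction and magnetic forces vanish at zero velocity, so (2) describes approximate rest for any choice of such forces.

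**Algorithms.** A *local algorithm* adaptively queries points. Each answer may contain anything determined by $f$ on arbitrarily small neighborhoods of the query, including every derivative that exists there. The algorithm may be randomized and has unlimited memory and computation. Only its output is restricted to $k$ particles. LEAD is a local algorithm under every tuning.

## 3 Ratchet Mechanics

We first work on products of balls. For a compact convex set $X$, define the *defect* of a vector $g$ at $x\in X$ by

$$\operatorname{def}(g;x)=\max_{x'\in X}\langle g,x-x'\rangle .$$

It is nonnegative, positively homogeneous in $g$, and additive over the factors of a product. It is Lipschitz in $g$ with constant $\operatorname{diam}X$. The *residual* of an ensemble in a game $g$ on $X\times X$ is

$$\operatorname{res}_g(\mu,\nu)=\mathbb E_\mu\operatorname{def}(\nabla_xg(x,\nu);x)+\mathbb E_\nu\operatorname{def}(-\nabla_yg(\mu,y);y).$$

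For one particle, this is the usual variational-inequality error. It does not depend on the inner product used to define gradients.

### 3.1 A Hidden Curl Force

Write $\mathbb R^{n+1}=\mathbb R^n\oplus\mathbb Re$, where $e$ is a unit vector, and let $B$ be the ball of radius $3$ about the origin. Fix unit vectors $v_1,\dots,v_T\in\mathbb R^n$ with

$$|\langle v_i,v_j\rangle|\le1/20\qquad(i\ne j). \tag{3}$$

Call $p\in B$ *terminal* if $\langle p,v_T\rangle\ge1/2$. For random $v_i$, terminal points will be hard to find.

Consider the piecewise linear curve whose value at an integer $i$ is

$$-ie\quad(i\le0),\qquad v_i\quad(1\le i\le T),\qquad v_T-(i-T)e\quad(i>T).$$

Let $\gamma$ be its convolution with a fixed smooth even density supported in $[-1/4,1/4]$. Let $\rho(p)$ be the distance from $p$ to $\gamma$, and $s(p)$ the parameter of the nearest point. Appendix A shows that $s$ and $\rho^2$ are smooth on $\{\rho<7r\}$ for a small absolute constant $r\le1/100$.

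Choose phases $\phi_j$ and amplitudes $a_j\in[0,1]$ as follows, with each $a_j$ a fixed smooth function of $\rho^2$.

| $j$ | $\phi_j$ | $a_j=1$ when | $a_j=0$ when |
|---|---|---|---|
| 1 | $-s$ | $\rho\le r$ | $\rho\ge2r$ |
| 2 | $\rho^2$ | $\rho\le3r$ | $\rho\ge4r$ |
| 3 | $s$ | $3r\le\rho\le5r$ | $\rho\le2r$ or $\rho\ge6r$ |
| 4 | $-\langle p,e\rangle$ | $\rho\ge5r$ | $\rho\le4r$ |

A product containing $a_j$ is taken to be zero wherever $a_j=0$. For $\theta\in(0,\infty)^4$, set

$$G_\theta=\sum_{j=1}^4\theta_ja_j\nabla\phi_j,\qquad G=G_{(1,1,1,1)}.$$

This is a smooth version of the path construction of Hirsch et al. (1989). We need it to tolerate arbitrary positive weights.

**Proposition 1.** *The field $G$ and its first two derivatives are bounded by an absolute constant. There is an absolute constant $c_0>0$ such that every nonterminal $p\in B$ satisfies*

$$\operatorname{def}(G_\theta(p);p)\ge c_0\min_j\theta_j .$$

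(Proof in Appendix A.)

### 3.2 The Ratchet

Give $\xi\in B$ to the minimizer and $\eta\in B$ to the maximizer. For $t\in\mathbb R$, let

$$F_t(\xi,\eta)=\Big\langle G\Big(\frac{\xi+\eta}2\Big),\xi-\eta\Big\rangle+t\|\xi-\eta\|^2 .$$

This payoff comes from Bernasconi and Castiglioni (2026) and Bernasconi et al. (2026), who use many copies with different fixed values of $t$. We let $t$ move and make the dependence periodic.

Let $\Lambda\ge1$ be an absolute bound on $\|DG\|$. Fix a smooth $\alpha:\mathbb R\to[0,1]$ that equals $1$ on $[-\Lambda,\Lambda]$, is supported in $(-2\Lambda,2\Lambda)$, and satisfies $t\alpha'(t)\le0$. For $z=(\xi_0,\eta_0,\xi_1,\eta_1)\in B^4$, define

$$R(t;z)=\sum_{i\in\mathbb Z}\alpha(t-2\Lambda i)\,F_{t-2\Lambda i}(\xi_{i\bmod2},\eta_{i\bmod2}). \tag{4}$$

**Proposition 2.** *There are absolute constants $\delta_0,\theta_0>0$ with the following property. If $z$ has residual at most $\delta_0$ in the game $R(t;\cdot)$ and has no terminal block, then $\partial_tR(t;z)\ge\theta_0$.*

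(Proof in Appendix B.)

Thus $R$ is periodic in $t$, yet its slope is positive whenever its internal variables rest at nonterminal points. We attach one rapidly turning ratchet to each phase:

$$g_0=\frac1K\sum_{j=1}^4a_j(p)\,R(K\phi_j(p);z^j). \tag{5}$$

The minimizer controls $p$ and the eight $\xi$ blocks. The maximizer controls the eight $\eta$ blocks and one unused block. Both strategy sets are $X_0=B^9$.

**Proposition 3.** *For a sufficiently large absolute constant $K$, every point of $X_0\times X_0$ with no terminal block has residual greater than $\delta_0/K^2$ in $g_0$.*

(Proof in Appendix B.)

### 3.3 Separating Particles

An ensemble can evade Proposition 3 only by spreading out. We respond by making each separated group play another copy of the game.

**Proposition 4.** *There are absolute constants $\beta,C,c_*>0$ such that, for every $\ell\ge0$, there are a product of balls $X_\ell\ni0$ and a smooth game $g_\ell$ with the following properties.*

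1. *$X_\ell$ has dimension at most $(Cn)^{\ell+1}$ and diameter $18\sqrt{\ell+1}$. Each factor is a rescaled copy of $B$.*
2. *$g_\ell$ and its first two derivatives are bounded by $\beta$ on the whole ambient space.*
3. *If $\mu,\nu$ have $k_1,k_2$ particles in $X_\ell$, with $k_1k_2<2^{\ell+1}$, and no particle has a terminal block, then $\operatorname{res}_{g_\ell}(\mu,\nu)\ge c_*^{\ell+1}$.*

(Proof in Appendix C.)

## 4 Complexity Analysis

### 4.1 Small Ensembles

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Let $k\ge1$, suppose that*

$$L\min\{\Delta,\Phi\}/\varepsilon^2\ge(2k)^C,$$

*and let $d$ be sufficiently large in terms of $k$. Any local algorithm that returns an $\varepsilon$-stationary $k$-particle ensemble with probability at least $1/2$ on every game in $\mathcal F_d(L,\Delta,\Phi)$ needs at least*

$$\exp\big(c\,d^{\,1/(1+2\log_2k)}\big)$$

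*queries in the worst case. For $k=1$, this is $e^{cd}$.*

(Proof in Appendix D.)

Every hard game in the proof has an exact one-particle stationary point, so the obstacle is finding one. The one-particle bound also transfers to the standard constrained problem.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds. Let $X$ be the unit ball of $\mathbb R^d$ or the cube $[0,1]^d$. Consider games on $X\times X$ with $|f|\le1$, $\|\nabla f\|\le1$ and $1$-Lipschitz gradient. A local algorithm that finds a point of residual at most $\varepsilon_0$ with probability at least $1/2$ needs $2^{\Omega(d)}$ queries. On the ball, $2^{O(d)}$ gradient queries suffice.*

(Proof in Appendix D.)

### 4.2 Large Ensembles

Replacing $f(z)$ by $(L/\varepsilon^2)f(\varepsilon z/L)$, we may take $L=\varepsilon=1$. A query at $(x_j,y_j)$ gives a *cut*

$$q_j(x)=f(x_j,y_j)+\langle\nabla_xf(x_j,y_j),x-x_j\rangle-\tfrac12\|x-x_j\|^2\le f(x,y_j).$$

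Let $Q$ be the maximum of the stored cuts. For a *center* $u$, define

$$E(u)=\min_x\{Q(x)+\|x-u\|^2\}. \tag{6}$$

This problem is $1$-strongly convex and requires no queries. Put $h=1/512$, and call $\lfloor E(u)/h\rfloor$ the *level* of $u$.

> **Algorithm 1: Descent with a list of centers**
>
> Start with the single center $0$ and the cut at $(0,0)$. Repeat:
>
> 1. Let $u$ be the last center and $p$ the minimizer in (6). Choose convex weights $b_j$ on the cuts active at $p$ with $\sum_jb_j\nabla q_j(p)=2(u-p)$.
> 2. Query $(p,0)$. For each active $j$, query $(p,y_j)$ and $(p,y_j+\nabla_yf(p,y_j))$. Let $(p,y)$ have the largest value among these queries, and set $\delta=f(p,y)-Q(p)$.
> 3. If $\delta\le h$ and $\|p-u\|\le1/4$, return $p$ and the points $y_j$ with weights $b_j$.
> 4. Store the cuts at $(p,y)$ and $(p,0)$.
> 5. If step 4 raised the level of some center, delete all centers after the first such center. Otherwise, if $\delta\le h$, append $p$ as a center.

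**Theorem 3.** *Let $f\in\mathcal F_d(L,\Delta,\Phi)$, let $N=L\Phi/\varepsilon^2$, and let $k\ge64N$ be a positive integer. Algorithm 1 stops after at most*

$$C(1+N)^2\,2^{CL\Delta/\varepsilon^2}$$

*value and gradient queries. From its output, one can select without further queries a point $x$ and points $y_1,\dots,y_k$ such that*

$$\Big\|\frac1k\sum_{j=1}^k\nabla_xf(x,y_j)\Big\|\le\varepsilon,\qquad \max_j\|\nabla_yf(x,y_j)\|\le\varepsilon .$$

(Proof in Appendix E.)

Fix $L,\Phi,\varepsilon>0$ and $\Delta\ge\Phi$. Let $k_*$ be the smallest ensemble size for which the query complexity stays bounded as $d\to\infty$. Theorems 1 and 3 give

$$\boxed{\ \tfrac12N^{c}<k_*\le\lceil64N\rceil\ }$$

for an absolute constant $c>0$.

## 5 Comparison of Query Complexity

The table takes all smoothness and size parameters equal to $1$.

| Domain | Particles | Accuracy | Queries | Source |
|---|---|---|---|---|
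| Cube | $1$ | $1/\mathrm{poly}(d)$ | $2^{d^{\Omega(1)}}$ | Bernasconi et al. (2026) |
| Cube | $1$ | constant residual | $2^{\Omega(d)}$ | Theorem 2 |
| Ball | $1$ | constant residual | $2^{\Theta(d)}$ | Theorem 2 |
| $\mathbb R^d$ | fixed $k$ | $(2k)^{-C}$ | $\exp(\Omega(d^{1/(1+2\log_2k)}))$ | Theorem 1 |
| $\mathbb R^d$ | $\lceil64/\varepsilon^2\rceil$ | $\varepsilon\le1$ | $2^{O(1/\varepsilon^2)}$ | Theorem 3 |

Bernasconi et al. ask whether $\mathrm{poly}(d)$ queries suffice for every fixed accuracy. Their introduction uses variational-inequality error, for which Theorem 2 answers no. Their formal problem only asks that each coordinate separately have small defect. For that weaker criterion, the answer is yes.

**Proposition 5.** *For the games on the cube in Theorem 2 and $0<\varepsilon\le1$, a point at which every coordinate has defect at most $\varepsilon$ can be found with $(2d/\varepsilon)^{O(1/\varepsilon^2)}$ gradient queries.*

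(Proof in Appendix F.)

## 6 Related Work

**Hardness of Game Optimization:** Daskalakis et al. (2021) proved exponential query lower bounds when the players share constraints. Anagnostides et al. (2025) proved hardness for symmetric equilibria. For product constraints, Bernasconi and Castiglioni (2026) proved PPAD-hardness, and Bernasconi et al. (2026) proved the query bound above. These two papers are the closest to ours. They assemble copies of $F_t$ into a circuit, with losses polynomial in the dimension. The ratchet uses eight copies and loses only constants.

The path in Section 3.1 follows Hirsch et al. (1989). Rubinstein (2016) obtained constant Euclidean error for fixed points by routing the path through well-separated points. Hiding a chain in random directions is standard; see Carmon et al. (2020). The small, rapid oscillations in (5) are inspired by the corrugations of Nash (1954).

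**Ensembles and Relaxed Equilibria:** Arora et al. (2017) studied mixtures of generators and discriminators, and Domingo-Enrich et al. (2020) studied particle dynamics for mixed equilibria. Mangoubi and Vishnoi (2021) and Keswani et al. (2022) obtain efficient algorithms for different equilibrium notions, in which the minimizer anticipates a greedy opponent. Algorithm 1 borrows cuts and null steps from proximal bundle methods (Hare and Sagastizábal, 2010). Its list of centers compensates for the lack of a global maximization oracle. The final sparsification is Maurey's sampling argument.

## 7 Conclusion and Future Direction

For general smooth games, no locally computed forces bring a single particle to rest in a dimension-free number of steps, even at constant accuracy. Mixing removes the dependence on dimension, and the ensemble size needed is polynomially related to $L\Phi/\varepsilon^2$. These are worst-case results for nonconvex-nonconcave games and do not restrict LEAD on convex-concave ones.

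We have not determined the exact exponent of the threshold $k_*$. We also do not know whether the lower bound can be raised to $2^{\Omega(d)}$ for every fixed $k$. Algorithm 1 establishes dimension independence, but its query bound is too large for practical use.

## References

- I. Anagnostides, I. Panageas, T. Sandholm, J. Yan. The complexity of symmetric equilibria in min-max optimization and team zero-sum games. arXiv:2502.08519, 2025.
- S. Arora, R. Ge, Y. Liang, T. Ma, Y. Zhang. Generalization and equilibrium in generative adversarial nets. ICML, 2017.
- R. Askari Hemmat, A. Mitra, G. Lajoie, I. Mitliagkas. LEAD: Min-max optimization from a physical perspective. TMLR, 2023.
- M. Bernasconi, M. Castiglioni. The complexity of min-max optimization with product constraints. 2026.
- M. Bernasconi, M. Castiglioni, A. Celli, A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.
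- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
- C. Daskalakis, S. Skoulakis, M. Zampetakis. The complexity of constrained min-max optimization. STOC, 2021.
- C. Domingo-Enrich, S. Jelassi, A. Mensch, G. Rotskoff, J. Bruna. A mean-field analysis of two-player zero-sum games. NeurIPS, 2020.
- W. Hare, C. Sagastizábal. A redistributed proximal bundle method for nonconvex optimization. SIAM Journal on Optimization, 2010.
- M. Hirsch, C. Papadimitriou, S. Vavasis. Exponential lower bounds for finding Brouwer fixed points. Journal of Complexity, 1989.
- B. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. Izv. Akad. Nauk SSSR, 1977.
- V. Keswani, O. Mangoubi, S. Sachdeva, N. Vishnoi. A convergent and dimension-independent min-max optimization algorithm. ICML, 2022.
- O. Mangoubi, N. Vishnoi. Greedy adversarial equilibrium. STOC, 2021.
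- J. Nash. $C^1$ isometric imbeddings. Annals of Mathematics, 1954.
- A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

## A Proof of Proposition 1

**The curve.** The edges of the polygon have length at most $2$, so each derivative of $\gamma$ of positive order is bounded by an absolute constant. Also $\langle\gamma',e\rangle\le0$. We have $\|\gamma(s)\|\le2$ on $[-1,T+1]$, and outside this interval $\gamma$ coincides with one of the two vertical rays.

We claim that

$$\|\gamma(t)-\gamma(s)\|\ge\tfrac1{12}\min\{1,|t-s|\}. \tag{7}$$

For $s<t$, integrating $\gamma'$ expresses the difference as a combination of the edges, with weights $w_i\in[0,1]$ summing to $t-s$. Here edge $i$ joins vertices $i$ and $i+1$. At most four weights lie strictly between $0$ and $1$, so $\max_iw_i\ge\min\{1,(t-s)/4\}$.

All vertical edges equal $-e$, so their weights are at most $\|\gamma(t)-\gamma(s)\|$. For $0\le i<T$, the weight $w_i$ is the sum of the coefficients of $v_{i+1},\dots,v_T$ in the difference. At most six coefficients are nonzero. By (3), the corresponding Gram matrix has smallest eigenvalue at least $3/4$. Hence $w_i\le\sqrt8\,\|\gamma(t)-\gamma(s)\|$, which proves (7).

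**The tube.** Suppose $\rho(p)<7r$, with $r$ small. By (7), any two nearest parameters are within $168r$ of each other. Between them, the second derivative of $\frac12\|p-\gamma\|^2$ is

$$\|\gamma'\|^2-\langle p-\gamma,\gamma''\rangle\ge1/144-Cr\ge1/200.$$

The nearest parameter is therefore unique. The implicit function theorem gives

$$\nabla s=\frac{\gamma'(s)}{\|\gamma'(s)\|^2-\langle p-\gamma(s),\gamma''(s)\rangle},\qquad \nabla\rho^2=2(p-\gamma(s)).$$

Repeated differentiation gives absolute bounds on the derivatives of $s$ and $\rho^2$ of each fixed positive order, and hence the stated bounds on $G$. Moreover,

$$\|\nabla s\|\ge c,\qquad \nabla s\perp\nabla\rho^2,\qquad \langle\nabla s,e\rangle\le0.$$

**The field does not vanish.** Put $\theta_-=\min_j\theta_j$.

- If $\rho\le r$ or $3r\le\rho\le4r$, the component of $G_\theta$ along $\nabla s$ has size at least $c\theta_-$.
- If $r\le\rho\le3r$, the component along $\nabla\rho^2$ has size at least $2r\theta_-$.
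- If $\rho\ge4r$, then $G_\theta=\theta_3a_3\nabla s-\theta_4a_4e$. The two summands have nonnegative inner product, and one of $a_3,a_4$ equals $1$.

Thus $\|G_\theta\|\ge c\theta_-$ everywhere.

**The boundary.** Let $u=G_\theta(p)/\|G_\theta(p)\|$. For $p\in B$,

$$\operatorname{def}(G_\theta(p);p)=\|G_\theta(p)\|\,(3+\langle u,p\rangle)\ge\tfrac16\|G_\theta(p)\|\,\|p+3u\|^2.$$

It suffices to show that $\|p+3u\|<r$ forces $p$ to be terminal. Assume this inequality, which gives $\|p\|>3-r$.

If $\rho\ge6r$, then $u=-e$. So $p$ is within $r$ of $3e=\gamma(-3)$, a contradiction. Hence $\rho<6r$ and $\|\gamma(s)\|>2$, which leaves $s<-1$ or $s>T+1$.

If $s<-1$, write $p=-se+p^\perp$, where $\|p^\perp\|=\rho$. The horizontal part of $u$ is a nonnegative multiple of $p^\perp$, so $\rho\le\|p+3u\|<r$. But then $G_\theta=\theta_1e+2\theta_2p^\perp$, and the vertical part of $p+3u$ exceeds $1$. This is again a contradiction.

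Therefore $s>T+1$, and $\langle p,v_T\rangle\ge1-6r\ge1/2$. ∎

## B Proofs of Propositions 2 and 3

**Proposition 2.** At any $t$, at most one term of each parity in (4) has nonzero amplitude. Terms with zero amplitude also have $\alpha'=0$ and contribute nothing to $\partial_tR$.

Consider a term with $M=t-2\Lambda i$ and $\alpha=\alpha(M)>0$. Put $w=\xi-\eta$ and evaluate $G,DG$ at $(\xi+\eta)/2$. Then

$$\nabla_\xi F_M=G+2Mw+\tfrac12DG^\top w,\qquad \nabla_\eta F_M=-G-2Mw+\tfrac12DG^\top w.$$

Testing each player's defect at the other player's position gives

$$\langle\nabla_\xi F_M,w\rangle\le\delta_0/\alpha,\qquad \langle\nabla_\eta F_M,w\rangle\le\delta_0/\alpha.$$

Since $\langle G+2Mw,w\rangle=F_M+M\|w\|^2$, it follows that

$$\big|F_M+M\|w\|^2\big|\le\delta_0/\alpha+\tfrac\Lambda2\|w\|^2. \tag{8}$$

The term contributes $\alpha\|w\|^2+\alpha'F_M$ to $\partial_tR$. Our choice of $\alpha$ gives $-M\alpha'\ge\Lambda|\alpha'|$, so (8) implies $\alpha'F_M\ge-|\alpha'|\delta_0/\alpha$. Boundedness of $F_M$ also gives $\alpha'F_M\ge-C|\alpha'|$.

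A nonnegative function with bounded second derivative satisfies $|\alpha'|\le C\sqrt\alpha$. Consequently,

$$\alpha'F_M\ge-C\min\{\delta_0/\sqrt\alpha,\sqrt\alpha\}\ge-C\sqrt{\delta_0}.$$

At least one term has $|M|\le\Lambda$ and $\alpha=1$. For that term, $\|\nabla_\xi F_M-G(\xi)\|\le3\Lambda\|w\|$. Since $\xi$ is not terminal, Proposition 1 gives $c_0\le\delta_0+18\Lambda\|w\|$. For $\delta_0\le c_0/2$, we obtain

$$\partial_tR\ge\Big(\frac{c_0}{36\Lambda}\Big)^2-C\sqrt{\delta_0}.$$

A sufficiently small $\delta_0$ proves the claim. ∎

**Proposition 3.** Suppose that the residual is at most $\delta_0/K^2$ and no block is terminal.

If $a_j(p)\ge1/K$, then $z^j$ has residual at most $\delta_0$ in its ratchet. In that case, set $\theta_j=\partial_tR(K\phi_j(p);z^j)$, which is at least $\theta_0$ by Proposition 2. Otherwise, set $\theta_j=\theta_0$. Now

$$\nabla_pg_0=\sum_ja_j\,\partial_tR\,\nabla\phi_j+\frac1K\sum_jR\,\nabla a_j .$$

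Both $R$ and $\partial_tR$ are bounded on $\mathbb R\times B^4$. Hence $\|\nabla_pg_0-G_\theta(p)\|\le C/K$, with $C$ independent of $K$. Proposition 1 yields

$$c_0\theta_0\le\delta_0/K^2+6C/K,$$

which is false for large $K$. ∎

## C Proof of Proposition 4

Multiply $g_0$ by a smooth cutoff in the squared norms of its blocks. Take the cutoff equal to $1$ near $X_0\times X_0$ and equal to $0$ if any block has norm at least $4$. Then $g_0$ and its first two derivatives are globally bounded by an absolute constant $\beta/2$.

**Small residual forces spreading.** Define the *spread* of $\mu$ as $\mathbb E\|x-x'\|$, where $x,x'$ are independent samples from $\mu$. Suppose that $\operatorname{res}_{g_0}(\mu,\nu)$ and both spreads are at most $\sigma$. By averaging, some particle $x$ satisfies

$$\operatorname{def}(\nabla_xg_0(x,\nu);x)+\mathbb E_{x'\sim\mu}\|x-x'\|\le2\sigma,$$

and some particle $y$ satisfies the analogous bound. By smoothness, the single pair $(x,y)$ has residual at most $C\sigma$.

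Fix $\sigma>0$ with $C\sigma\le\delta_0/K^2$. Proposition 3 then gives:

> $(\ast)$ If no particle has a terminal block and $\operatorname{res}_{g_0}(\mu,\nu)\le\sigma$, then one player has spread greater than $\sigma$.

**Gates.** We use Kashin's theorem (1977): there is an absolute $c_K>0$ such that, for every $m\ge2$, some linear isometry $U:\mathbb R^{\lfloor m/2\rfloor}\to\mathbb R^m$ satisfies

$$\|Uv\|_1\ge c_K\sqrt m\,\|v\|\quad\text{for all }v. \tag{9}$$

Take $m=18(n+1)$, and let $\omega$ be a uniformly random row of $\sqrt m\,U$. Then

$$\mathbb E\langle\omega,v\rangle^2=\|v\|^2,\qquad \mathbb E|\langle\omega,v\rangle|\ge c_K\|v\|.$$

Fix a smooth $b:\mathbb R\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and is supported in $(-1,1)$. Put $\tau=c_K\sigma/8$. The *gates* are

$$\psi_{\omega,j}(x)=b(\langle\omega,x\rangle/\tau-j),\qquad j\in\mathbb Z,\ |j|\le J,$$

where $J$ is an absolute integer chosen below. There are $O(n)$ gates. Averaging over them gives, at every point,

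$$\mathbb E(D\psi[v])^2\le C\|v\|^2,\qquad \mathbb E|D^2\psi[v,v]|\le C\|v\|^2. \tag{10}$$

We claim that, for an absolute $c_1>0$:

> $(\ast\ast)$ If a weighted list in $X_0$ has spread at least $\sigma$, then at least a fraction $c_1$ of the gates have mean at least $c_1$ and are positive on at most half of its entries.

Let $Z=\langle\omega,x-x'\rangle$. We have $\mathbb E|Z|\ge8\tau$ and $\mathbb EZ^2\le18^2$. The Paley–Zygmund inequality gives $\Pr(|Z|\ge4\tau)\ge\pi_0$ for an absolute $\pi_0>0$. By Chebyshev's inequality, we can choose $J$ so that $\Pr(|\langle\omega,x\rangle|>J\tau)\le\pi_0/4$.

Thus, with probability at least $\pi_0/2$, both projections lie in $[-J\tau,J\tau]$ and differ by at least $4\tau$. For at least a fraction $\pi_0/4$ of the rows, this event has conditional probability at least $\pi_0/4$.

Fix such a row, and round both projections to multiples of $\tau$. Some pair $j,j'$ with $|j-j'|\ge3$ occurs with probability at least $\pi_0/(4(2J+1)^2)$. Both corresponding gates have at least this mean. Their supports are disjoint, so one is positive on at most half of the entries. This proves $(\ast\ast)$.

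**The recursion.** Let $A$ contain one copy of every gate for each player. Define

$$X_{\ell+1}=X_0\times X_\ell^A,\qquad \|x\|^2=\|x^0\|^2+\frac1{|A|}\sum_{a\in A}\|x^a\|^2.$$

This norm is Euclidean after rescaling the blocks, and part 1 follows. Set

$$g_{\ell+1}(x,y)=g_0(x^0,y^0)+\frac\kappa{|A|}\sum_{a\in A}\psi_a\,g_\ell(x^a,y^a), \tag{11}$$

where $\psi_a$ is evaluated at $x^0$ or $y^0$, according to its player.

Suppose that part 2 holds for $g_\ell$. By the product rule, (10) and Cauchy–Schwarz, the second term of (11) and its first two derivatives are bounded by $C\kappa\beta$. We can therefore fix an absolute $\kappa>0$ for which part 2 holds by induction. We also take $\kappa$ small enough that this term changes the residual of the root blocks $x^0,y^0$ by at most $\sigma/2$.

**The residual.** Put $c_*=\min\{1,\delta_0/K^2,\sigma/2,\kappa c_1^2/2\}$. For $\ell=0$, part 3 is Proposition 3.

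Now consider an ensemble for $g_{\ell+1}$ with $k_1k_2<2^{\ell+2}$ and no terminal block. If its root marginals have residual greater than $\sigma$ in $g_0$, then its residual in $g_{\ell+1}$ is at least $\sigma/2\ge c_*^{\ell+2}$.

Otherwise, $(\ast)$ gives a player whose root marginal has spread greater than $\sigma$. Say this is the minimizer; the other case is identical. For one of its gates $a$ with mean $m_a>0$, let $\mu^a$ be the law of $x^a$ under $\psi_a\mu/m_a$. Let $\nu^a$ be the law of $y^a$ under $\nu$. By homogeneity, the blocks $x^a,y^a$ contribute exactly

$$\frac\kappa{|A|}\,m_a\operatorname{res}_{g_\ell}(\mu^a,\nu^a)$$

to the residual.

By $(\ast\ast)$, at least a fraction $c_1/2$ of $A$ has $m_a\ge c_1$ and leaves at most $k_1/2$ minimizing particles. The induction hypothesis applies to these gates. The residual is therefore at least $(\kappa c_1^2/2)c_*^{\ell+1}\ge c_*^{\ell+2}$. ∎

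## D Proofs of Theorems 1 and 2

Take $\ell=\lfloor2\log_2k\rfloor$, so that $k^2<2^{\ell+1}$. Take $n=\lfloor d^{1/(\ell+1)}/C\rfloor$, with $C$ from Proposition 4. Any remaining coordinates are unused.

**Removing the constraints.** Define

$$f=g_\ell+\frac S2\operatorname{dist}(x,X_\ell)^2-\frac S2\operatorname{dist}(y,X_\ell)^2. \tag{12}$$

Then $f\in\mathcal F_d(\beta+S,2\beta,4\beta)$. In the coordinates that are used, $(\nabla_xf,-\nabla_yf)$ points outward on a large sphere. By Brouwer's theorem, $f$ has an exact stationary point.

Let $(\mu,\nu)$ be $(1/S)$-stationary, where $S\ge1$. Use bars to denote projection onto $X_\ell$. Since

$$\nabla_xf(x,\nu)=\nabla_xg_\ell(x,\nu)+S(x-\bar x),$$

we have $\mathbb E\|x-\bar x\|\le(\beta+1)/S$. The same holds for $y$. Also $\langle x-\bar x,\bar x-x'\rangle\ge0$ for every $x'\in X_\ell$, so

$$\operatorname{def}(\nabla_xg_\ell(\bar x,\bar\nu);\bar x)\le\operatorname{diam}(X_\ell)\big(\|\nabla_xf(x,\nu)\|+\beta\|x-\bar x\|+\beta\,\mathbb E\|y-\bar y\|\big).$$

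Together with the analogous bound for $y$, this gives $\operatorname{res}_{g_\ell}(\bar\mu,\bar\nu)\le C\sqrt{\ell+1}/S$.

Choose $S=C_1^{\ell+1}$ for a large absolute $C_1\ge\beta+2$. By Proposition 4, every $(1/S)$-stationary $k$-particle ensemble has a projected particle with a terminal block.

**What a query reveals.** Put $T=\lceil e^{n/20000}\rceil$, and draw $v_1,\dots,v_T$ independently and uniformly from the unit sphere.

The gates, cutoffs and penalties do not depend on these vectors. Hence an answer is determined by the amplitudes and phases near at most $d$ *probe points* of norm at most $4$. These are the blocks $p$ and the midpoints $(\xi+\eta)/2$ in those copies of $g_0$ whose blocks all have norm at most $4$. They are known functions of the query.

Assume (3), and fix $t\in\{1,\dots,T\}$. For every $s\ge t-1/2$, some $v_j$ with $j\ge t$ has coefficient at least $1/4$ in $\gamma(s)$. The other coefficients are nonnegative and sum to at most $1$, so $\langle\gamma(s),v_j\rangle\ge1/5$. Therefore a probe satisfying

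$$\langle p,v_j\rangle<1/10\quad\text{for all }j\ge t \tag{13}$$

is more than $7r$ away from this part of the curve. The rest of the curve depends only on $v_1,\dots,v_t$. If all probes satisfy (13), the answer is thus determined by the query and $v_1,\dots,v_t$.

**The lower bound.** Consider an algorithm making fewer than $T$ queries. Simulate it by answering query $t$ from $v_1,\dots,v_t$, as though (3) and (13) held. Use an arbitrary answer when that is impossible.

In this simulation, query $t$ is independent of $v_t,\dots,v_T$, and the output is independent of $v_T$. For a uniform unit vector $v$, the spherical cap bound is

$$\Pr(\langle p,v\rangle\ge a)\le\exp\big(-na^2/(2\|p\|^2)\big).$$

Consider the event that (3) fails, some query violates (13), or the projected output contains a terminal block. Its probability is at most

$$T^2e^{-n/800}+dT^2e^{-n/3200}+2kd\,e^{-n/72}.$$

For fixed $k$, this tends to zero as $d\to\infty$. Outside this event, the simulation agrees with the true run, and the output is not $(1/S)$-stationary. Success with probability $1/2$ therefore requires at least $T$ queries. Since $\ell+1\le1+2\log_2k$, this is the claimed number.

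**Scaling.** Put $a=\min\{\Delta,\Phi\}/(4\beta)$ and $\lambda^2=L/(a(\beta+S))$. The function $af(\lambda\,\cdot)$ belongs to $\mathcal F_d(L,\Delta,\Phi)$ and is hard at accuracy $a\lambda/S$. This accuracy is at least $\varepsilon$ whenever

$$L\min\{\Delta,\Phi\}/\varepsilon^2\ge4\beta(\beta+S)S^2.$$

The right side is at most $(2k)^C$. This proves Theorem 1. ∎

**Balls and cubes.** Use (12) with $\ell=0$, so that $S$ is absolute. Let $Z$ be a convex body containing the ball of radius $11$ about the origin. Suppose that $(x,y)\in Z\times Z$ has residual at most $1/S$ on this domain.

Testing at $\bar x$ gives

$$S\|x-\bar x\|^2-\beta\|x-\bar x\|\le1/S.$$

Thus $\|x-\bar x\|\le1$ and $\|x\|\le10$. The unit ball around $x$ lies in $Z$, so $\|\nabla_xf\|\le1/S$. The same holds for $y$. Hence the preceding lower bound applies on $Z\times Z$.

Take $n$ proportional to $d$, with $9(n+1)\le\lfloor d/2\rfloor$. Restrict the isometry in (9) to obtain $U:\mathbb R^{9(n+1)}\to\mathbb R^d$.

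- For the ball, compose each argument of $f$ with $x\mapsto11U^\top x$.
- For the cube, compose each argument with $x\mapsto\frac{22}{c_K\sqrt d}U^\top(x-\frac12\mathbf1)$.

In the second case, the image of the cube has support function $11\|Uv\|_1/(c_K\sqrt d)$, which lies between $11\|v\|$ and $11\|v\|/c_K$. In both cases, the image $Z$ therefore contains the ball of radius $11$ and has absolutely bounded radius.

The composition preserves the residual. Its value, gradient and smoothness on the domain are bounded by an absolute constant. Dividing by that constant proves the lower bound in Theorem 2.

On the ball, a point of zero residual exists by Brouwer's theorem, and the residual is Lipschitz with an absolute constant. A net of size $2^{O(d)}$ therefore contains a solution. ∎

## E Proof of Theorem 3

We keep $L=\varepsilon=1$, so the flux is at most $N$. Let $m=\inf_xf(x,0)$. We repeatedly use the following fact: a nonnegative function $H$ with $\lambda$-Lipschitz gradient satisfies $\|\nabla H\|^2\le2\lambda H$.

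By (1), the function $f(\cdot,y)-f(\cdot,0)$ has oscillation at most $N$. Hence

$$\|\nabla_xf(x,y)-\nabla_xf(x,0)\|\le2\sqrt N. \tag{14}$$

**Correctness.** At termination, every active cut satisfies $f(p,y_j)-q_j(p)\le h$. The function $f(\cdot,y_j)-q_j$ is nonnegative with $2$-Lipschitz gradient, so

$$\Big\|\sum_jb_j\nabla_xf(p,y_j)\Big\|\le2\|p-u\|+2\sqrt h<3/4.$$

The ascent step tested in step 2 has value at least $Q(p)+\frac12\|\nabla_yf(p,y_j)\|^2$. Thus $\|\nabla_yf(p,y_j)\|\le\sqrt{2h}<1$.

Sample $k$ indices independently with probabilities $b_j$. By (14), the mean squared error of the sampled $x$-gradient is at most $4N/k\le1/16$. Some sample therefore has error at most $1/4$. All these gradients are already known, so such a sample can be found by enumeration.

**Levels decrease along the list.** Adding cuts can only increase $E$. Let $u,u'$ be consecutive centers. The level of $u$ has not changed since the start of the round that appended $u'$, since otherwise $u'$ would not be in the list.

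At that time, $u'$ was the minimizer in (6), and $\|u'-u\|>1/4$. By strong convexity, the current minimizer $p'$ for $u$ satisfies $\|p'-u'\|^2\le2h=1/256$. Consequently,

$$E(u')\le Q(p')+\|p'-u'\|^2\le E(u)-(3/16)^2+2h=E(u)-16h.$$

The levels are therefore strictly decreasing.

The first center satisfies $E(0)\le Q(0)\le m+\Delta$. Every center $u$ has a cut at $(u,0)$, so

$$E(u)\ge f(u,0)-\tfrac12\|\nabla_xf(u,0)\|^2\ge m.$$

Thus $m\le E(u)\le m+\Delta$ throughout the list.

**A binary counter.** Consider the integer

$$\sum_{u\text{ in the list}}2^{\lfloor E(u)/h\rfloor-\lfloor m/h\rfloor}.$$

It is at most $2^{\Delta/h+2}$, because the levels are distinct. Appending a center increases it. Raising a level and deleting the later centers also increases it, because the deleted terms are distinct smaller powers of two. At most $2^{\Delta/h+2}$ rounds are of these two kinds.

**The remaining rounds.** In every other nonfinal round, $\delta>h$ and no level changes. We have

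$$Q(p)+\delta\ge f(p,0)\ge m,\qquad Q(p)+\|p-u\|^2\le m+\Delta.$$

It follows that $\|p-u\|^2\le\Delta+\delta$ and $\|\nabla_xf(p,0)\|^2\le2(\Delta+\delta)$. By (14), the vector $v=\nabla_xf(p,y)+2(p-u)$ satisfies $\|v\|^2\le C(\Delta+N+\delta)$.

After step 4, the objective in (6) at any point $x$ is at least

$$E_{\rm old}(u)+\max\big\{\tfrac12\|x-p\|^2,\ \delta-\|v\|\|x-p\|\big\}.$$

Hence $E(u)$ increases by at least

$$\min\Big\{\frac\delta2,\frac{\delta^2}{8\|v\|^2}\Big\}\ge\frac c{1+\Delta+N}.$$

At most $C(1+\Delta+N)$ such rounds can occur consecutively. The total number of rounds is therefore at most $C(1+\Delta+N)2^{\Delta/h}$.

Each round stores two cuts, so round $t$ makes $O(t)$ queries. Summing over the rounds and undoing the normalization proves the theorem. ∎

## F Proof of Proposition 5

Let $V=(\nabla_xf,-\nabla_yf)$. By Brouwer's theorem, some $z^*\in[0,1]^{2d}$ solves the variational inequality for $V+\frac\varepsilon2\mathbf1$. Every coordinate of $z^*$ then has defect at most $\varepsilon/2$ for $V$.

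If $z_i^*>0$, then $V_i(z^*)\le-\varepsilon/2$. Since $\|V\|\le1$, the point $z^*$ has at most $4/\varepsilon^2$ nonzero coordinates.

Round these coordinates down to multiples of $\varepsilon^2/8$. This moves the point by at most $\varepsilon/4$, and changes each coordinate's defect by at most $\varepsilon/2$. There are $(2d/\varepsilon)^{O(1/\varepsilon^2)}$ such sparse grid points. Querying all of them finds a solution. ∎
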